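# Admissible directions of anisotropy in bivariate functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anisotropic random surface has, at each point, one direction of maximal regularity $\overline H$, and a smaller regularity $\underline H$ in all other directions. We ask how this direction can vary over the domain. The answer has two sharp thresholds, at $\overline H/\underline H=3$ and $\overline H/\underline H=5$. Up to 3, every smooth direction field occurs. Above 3, the integral curves of the field must locally be straight or form a solution of the affine curve shortening flow. Above 5, they must locally be straight or be the level curves of a quadratic polynomial. These restrictions hold on a dense open set for every process with a directional regularity, without any Gaussianity, stationarity or continuity of the direction. For smooth exponents and directions they are also sufficient. For smooth hyperplane fields in higher dimensions, we find thresholds at 2 and 3.

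**Keywords:** Affine curve shortening; anisotropy; directional regularity; multivariate functional data; rigidity.

## 1. Introduction

Functional data such as rainfall maps and fingerprints are often smoother in one direction than in the others, and this direction usually turns as one moves across the domain. Kassi and Wang (2024) describe such data by their *directional regularity*, the exponent $H_{\mathbf v}(\mathbf t)$ in

$$
\theta_{\mathbf v}(\mathbf t,\Delta):=\mathbb E\Big[\big\{X(\mathbf t+\tfrac\Delta2\mathbf v)-X(\mathbf t-\tfrac\Delta2\mathbf v)\big\}^2\Big]\sim L_{\mathbf v}(\mathbf t)\,\Delta^{2H_{\mathbf v}(\mathbf t)},\qquad \Delta\downarrow0. \tag{1}
$$

Under anisotropy, the exponent equals $\overline H(\mathbf t)$ along one direction, of angle $\alpha(\mathbf t)$, and $\underline H(\mathbf t)<\overline H(\mathbf t)$ along all others. Their estimators are designed for a constant angle, and they suggest localization otherwise. This raises a more basic question: *which triples $(\underline H,\overline H,\alpha)$ can occur at all?*

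One might expect the three functions to be freely prescribed. To see informally why they are not, let $B_1,B_2$ be independent fractional Brownian motions with Hurst indices $H_1<H_2$, and consider

$$
X(\mathbf t)=B_1(\phi(\mathbf t))+B_2(t_1),\qquad \mathbf t\in(0,1)^2. \tag{2}
$$

The smooth direction is tangent to the level curves of $\phi$. Take $H_1=0.1$ and $H_2=0.9$. Concentric circles give $\overline H=0.9$, translates of a cubic give $\overline H=0.3$, and a third family, described in Section 2.3, gives $\overline H=0.5$. We show that these losses cannot be avoided: no process with the same directions and the same $\underline H$ does better. For constant exponents and smooth $\alpha$, the full answer is as follows, the last two descriptions holding locally on a dense open set.

| Ratio $\overline H/\underline H$ | Possible integral curves of the smooth direction |
|---|---|
| $(1,3]$ | arbitrary |
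| $(3,5]$ | straight lines, or successive positions of a curve moving with normal speed $(\text{curvature})^{1/3}$ |
| $(5,\infty)$ | straight lines, or level curves of a quadratic polynomial |

Our contributions are (i) a rigidity theorem which assumes nothing about $\alpha$ and, above ratio 3, derives its smoothness on the curved part (Section 3.1); (ii) a necessary and sufficient condition for a smooth triple to occur (Section 3.2); (iii) consequences for modelling and smoothing (Section 4); and (iv) an extension to higher dimensional domains (Section 5).

### 1.1. Related work

The existence of at most one exceptional direction at a point goes back to Davies and Hall (1999); see also Bonami and Estrade (2003) and Lemma 2.2 of Kassi and Wang (2024). These results do not relate the directions at different points. Operator scaling fields (Biermé, Meerschaert and Scheffler, 2007) realize any pair of exponents with a constant direction. The regularity theory of their multi-operator extension (Biermé, Lacaux and Scheffler, 2011) uses commuting scaling matrices, which fixes the eigendirections. Varying orientations have been produced by localization or by warping the domain (Polisano et al., 2017; Kassi, Klutchnikoff and Patilea, 2025). These works study particular models. We know of no earlier restriction on the direction field that is valid for all processes.

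Our proofs borrow from affine geometry and numerical analysis. Affine curve shortening was introduced by Alvarez et al. (1993) and Sapiro and Tannenbaum (1994), and Moisan (1998) approximates it by cutting off chords of constant area. That such chords touch their envelope at their midpoints is a classical observation of Dupin. Related characterizations of ellipsoids by their floating bodies are due to Schütt and Werner (1994) and Stancu (2006). The segments in (1) along the smooth direction are steps of the implicit midpoint rule, which conserves quadratic invariants (Cooper, 1987). We compare them with integral curves by a dyadic recursion of the kind used by Davie (2008).

## 2. Regularity profiles

### 2.1. Setting and definition

Let $\mathcal T\subset\mathbb R^2$ be open and connected, and let $\mathbb S$ be the unit circle. A *process* is a second-order process on $\mathcal T$ with continuous sample paths. We write $d(\mathbf p,\mathbf q)=\|X(\mathbf p)-X(\mathbf q)\|_{L^2}$. Smooth means $C^\infty$, and $C$ denotes a constant that may change from line to line.

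**Definition 2.1.** Let $0<\underline H<\overline H<1$ be functions on $\mathcal T$, let $\alpha:\mathcal T\to\mathbb R/\pi\mathbb Z$, and put $\mathbf u=\pm(\cos\alpha,\sin\alpha)$. A process has *profile* $(\underline H,\overline H,\alpha)$ if (1) holds for all $\mathbf t\in\mathcal T$ and $\mathbf v\in\mathbb S$, with $0<L_{\mathbf v}(\mathbf t)<\infty$ and

$$
H_{\mathbf v}(\mathbf t)=\overline H(\mathbf t)\ \text{ if }\mathbf v=\pm\mathbf u(\mathbf t),\qquad H_{\mathbf v}(\mathbf t)=\underline H(\mathbf t)\ \text{ otherwise}.
$$

This is the anisotropic case of Kassi and Wang (2024), with $L_{\mathbf v}>0$ so that the exponent is identified. No continuity or uniformity in $\mathbf t$ is required.

A *ridge* is a $C^1$ curve everywhere tangent to $\mathbf u$. A segment is *balanced* if it is parallel to $\mathbf u$ at its midpoint. Thus $\overline H$ governs the increments over balanced segments.

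### 2.2. Three families of direction fields

We say that, near a point, the field $\alpha$ is

- *straight* if it is continuous and its ridges are line segments;
- *conic* if $\mathbf u\perp\nabla Q\ne0$ for some quadratic polynomial $Q$;
- an *affine flow* if, in Cartesian coordinates $(x,y)$, a neighbourhood is filled by ridges $y=y(x,\tau)$, where $y(x,\tau)$ is smooth and

$$
y_\tau=(y_{xx})^{1/3}\ne0. \tag{3}
$$

Equation (3) says that the normal speed is the cube root of the curvature, so it does not depend on the Cartesian coordinates.

In coordinates where $\mathbf u$ is not vertical, let $f(x,y)$ be its slope, so that ridges solve $y'=f(x,y)$. The failure of a chord of a ridge to be balanced is measured by

$$
R_y(x,s)=y(x+s)-y(x-s)-2sf\big(x,m(x,s)\big),\qquad m(x,s)=\frac{y(x+s)+y(x-s)}2. \tag{4}
$$

Suppose for the rest of this section that $\alpha$ is smooth. Let $D=\partial_x+f\partial_y$ and $k=Df$, so that $y''=k$ along ridges. Since $m-y(x)=ks^2/2+(D^2k)s^4/24+O(s^6)$, Taylor's formula gives, locally uniformly,

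$$
R_y(x,s)=\frac{s^3}{3}J_3(x,y(x))+\frac{s^5}{60}J_5(x,y(x))+O(s^7), \tag{5}
$$

where

$$
J_3=Dk-3f_yk,\qquad J_5=D^3k-5f_yD^2k-15f_{yy}k^2. \tag{6}
$$

**Lemma 2.2.** *Let $\alpha$ be smooth. Straight and conic fields satisfy $J_3=J_5=0$. Near a point where $k\ne0$:*

*(a) $J_3\equiv0$ if and only if $\alpha$ is an affine flow;*

*(b) $J_3\equiv J_5\equiv0$ if and only if $\alpha$ is conic.*

*Proof.* A straight field has $k=0$. For a quadratic polynomial, $Q(\mathbf q)-Q(\mathbf p)=\nabla Q(\frac{\mathbf p+\mathbf q}2)^\top(\mathbf q-\mathbf p)$, so a conic field has $R_y=0$.

(a) For any smooth family of ridges with $y_\tau\neq0$ we have $\partial_xy_\tau=f_yy_\tau$, hence $\partial_x\log|k/y_\tau^3|=J_3/k$. Thus (3) implies $J_3=0$. Conversely, choose $\tau$ so that (3) holds on one vertical line. If $J_3=0$, it then holds everywhere.

(b) Assume $J_3\equiv0$. Put $g=f_y$, and let primes denote $D$. From $k'=3gk$ we get

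$$
k''=k(9g^2+3g'),\qquad k'''=k(27g^3+27gg'+3g'').
$$

The identity $\partial_yD=D\partial_y+g\partial_y$, applied to $f$, gives $k_y=g'+g^2$. Applied to $k$, it gives $3kf_{yy}=(k_y)'-2gk_y=g''-2g^3$. Substituting in (6),

$$
J_5=-2k(g''-6gg'+4g^3)=k^{5/3}\,(k^{-2/3})'''.
$$

Now $((y'')^{-2/3})'''=0$ is Monge's differential equation of conics. So if $J_5\equiv0$, each ridge of the flow (3) lies on a nondegenerate conic $\{Q^\tau=0\}$. Five points determine this conic, so $Q^\tau$ can be chosen smooth in $\tau$.

For any quadratic polynomial $Q$, comparing gradients shows that

$$
N_Q:=Q_{xx}Q_y^2-2Q_{xy}Q_xQ_y+Q_{yy}Q_x^2=2\det(\nabla^2Q)\,Q+\text{const}. \tag{7}
$$

Along a level curve, $y''Q_y^3=-N_Q$ is therefore constant. By (3), $y_\tau\,\partial_yQ^\tau$ is constant along the ridge of index $\tau$. Differentiating $Q^\tau(x,y(x,\tau))=0$ in $\tau$ shows that $\partial_\tau Q^\tau$ is constant along it too.

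A polynomial of degree at most two that vanishes on this ridge is a multiple of $Q^\tau$. Hence $\partial_\tau\nabla Q^\tau=\lambda(\tau)\nabla Q^\tau$ for a scalar $\lambda(\tau)$, and every $\nabla Q^\tau$ is a nonzero multiple of $\nabla Q^0$. The field is conic. ∎

Finally, let $\phi$ be a *first integral*: a smooth function, constant on ridges, with $\nabla\phi\neq0$. Fix $\mathbf t=(x,y_0)$ and put $\mathbf w=(1,f(\mathbf t))$. For small $s$, the implicit function theorem gives a ridge $y^s$ whose chord over $[x-s,x+s]$ has midpoint $\mathbf t$, and $y^s(x)\to y_0$. Since $y^s(x\pm s)=y_0\pm\{sf(\mathbf t)+R_{y^s}(x,s)/2\}$, the mean value theorem yields

$$
\delta_\phi(\mathbf t,s):=\phi(\mathbf t+s\mathbf w)-\phi(\mathbf t-s\mathbf w)=-\{\phi_y(\mathbf t)+o(1)\}\,R_{y^s}(x,s). \tag{8}
$$

### 2.3. Examples

For the process (2) with $\partial\phi/\partial t_2\ne0$, we have $\underline H=H_1$ and $\overline H=\min\{H_2,jH_1\}$, where $j$ is the order of vanishing of $s\mapsto\delta_\phi(\mathbf t,s)$.

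**Example (Cubics).** For $\phi=t_2-t_1^3$, we have $\delta_\phi=-2s^3$, so $\overline H=\min\{H_2,3H_1\}$.

**Example (An affine flow).** Let $F''=F^3$, $F(0)=1$ and $F'(0)=0$. Then $2F'^2=F^4-1$, so $F$ is finite on $[0,1]$. For $\phi=t_2/F(t_1)$ the ridges are $y=cF(x)$, and (6) gives $J_3=0$ and $J_5=12cF'>0$. By (5) and (8), $\overline H=\min\{H_2,5H_1\}$.

**Example (Circles).** For $\phi=t_1^2+t_2^2$, we have $\delta_\phi=0$, so $\overline H=H_2$.

## 3. Main results

### 3.1. Rigidity

A general process need not have a representation such as (2). Its ridges are not known in advance to exist, or to be unique or smooth. We first work under a local uniformity assumption, indexed by $\rho>1$, and then remove it.

**(U$_\rho$)** Every point has a neighbourhood $U$, constants $a,C,\Delta_0>0$ and linearly independent $\mathbf v_1,\mathbf v_2\in\mathbb S$ such that, for $\mathbf t\in U$ and $\Delta\le\Delta_0$,

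$$
\theta_{\mathbf u(\mathbf t)}(\mathbf t,\Delta)\le C\Delta^{2\rho a},\qquad \theta_{\mathbf v_i}(\mathbf t,\Delta)\ge C^{-1}\Delta^{2a},\quad i=1,2.
$$

For constant exponents, this holds with $\rho=\overline H/\underline H$ if (1) is locally uniform along $\mathbf u$ and along two fixed rough directions, with $L$ locally bounded away from $0$ and $\infty$.

**Theorem 3.1.** *Let $X$ have profile $(\underline H,\overline H,\alpha)$ and satisfy (U$_\rho$).*

*(i) The field $\alpha$ is locally Hölder continuous of order $1-1/\rho$.*

*(ii) If $\rho>3$, every ridge is $C^2$. All ridges through $\mathbf t$ have the same unsigned curvature $\kappa(\mathbf t)$ there, and $\kappa$ is continuous. Near every point where $\kappa\ne0$, the field $\alpha$ is smooth and is an affine flow.*

*(iii) If $\rho>5$, the field is conic near every point where $\kappa\ne0$, and every ridge is straight or an arc of a conic. If one ridge is an arc of an ellipse or a parabola, then a single quadratic polynomial satisfies $\mathbf u\perp\nabla Q\ne0$ on all of $\mathcal T$.*

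The proof is given in the Supplementary Material. It starts by comparing one balanced segment with two consecutive balanced segments of half the width. The process changes little along either path, so their endpoints must be very close. This leads to $R_y=O(s^\rho)$. For smooth $\alpha$, expansion (5) then explains both thresholds. For general $\alpha$, the equation (3) is extracted from the areas cut off by chords.

**Theorem 3.2.** *Let $X$ be any process with profile $(\underline H,\overline H,\alpha)$.*

*(i) If $\overline H>3\underline H$ on $\mathcal T$, then $\alpha$ is straight or an affine flow near each point of a dense open set.*

*(ii) If $\overline H>5\underline H$ on $\mathcal T$, then $\alpha$ is straight or conic near each point of a dense open set.*

*Proof.* Let $j=3$ in case (i) and $j=5$ in case (ii). It suffices to find one such point in each open disc $W$ with closure in $\mathcal T$.

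By Fatou's lemma, $d$ is lower semicontinuous. For large integers $\ell$, the sets

$$
\{\mathbf t\in W:\ \theta_{\mathbf e_i}(\mathbf t,\Delta)\le\Delta^{2/\ell}\text{ for all }\Delta\le1/\ell,\ i=1,2\},
$$

where $\mathbf e_1,\mathbf e_2$ is the canonical basis, are thus relatively closed. They cover $W$, so by Baire's theorem one contains a disc. On a smaller disc, $d(\mathbf p,\mathbf q)\le2|\mathbf p-\mathbf q|^{1/\ell}$. After shrinking $W$, we may assume that $d$ is continuous on a neighbourhood of $\overline W\times\overline W$.

Fix three pairwise independent unit vectors. Take two of them, $\mathbf v_1$ and $\mathbf v_2$, rationals $b>ja>0$ and a large integer $\ell$. Consider the set of $\mathbf t\in W$ for which some $\mathbf v\in\mathbb S$ satisfies

$$
\theta_{\mathbf v}(\mathbf t,\Delta)\le\Delta^{2b},\qquad\theta_{\mathbf v_i}(\mathbf t,\Delta)\ge\Delta^{2a}\qquad\text{for all }\Delta\le1/\ell,\ i=1,2.
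$$

Necessarily $\mathbf v=\pm\mathbf u(\mathbf t)$. These countably many sets are relatively closed, by compactness of $\mathbb S$. They cover $W$, since we can choose $\underline H(\mathbf t)<a<b<\overline H(\mathbf t)$ with $b>ja$. One of them contains a disc, on which (U$_{b/a}$) holds.

Apply Theorem 3.1 on this disc. Either $\kappa\equiv0$ and the field is straight, or $\kappa\neq0$ at some point, near which the field is an affine flow, and is conic if $j=5$. ∎

**Remark 1.** The dense open set cannot be replaced by $\mathcal T$. Let $\xi$ be standard normal and independent of $B_1,B_2$. On $(-1,1)^2$, the process

$$
|\mathbf t|^2B_1(t_2)+\xi\,t_1|\mathbf t|^{H_1-1}+B_2(t_1+t_2)
$$

has exponents $H_1<H_2$ everywhere, with $\alpha(\mathbf 0)=\pi/2$ and $\alpha=0$ elsewhere.

**Remark 2.** Automatic smoothness fails at $\rho=3$. In (2), take $H_2=3H_1$ and $\phi=t_2-G(t_1)$, where $G''>0$ and $G$ is $C^3$ but not $C^4$.

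### 3.2. Characterization of smooth profiles

For smooth profiles there is no further obstruction.

**Theorem 3.3.** *Let $0<\underline H<\overline H<1$ and $\alpha$ be smooth on $\mathcal T$. The following are equivalent.*

*(a) Some process has profile $(\underline H,\overline H,\alpha)$.*

*(b) Some centred Gaussian process has this profile.*

*(c) $J_3=0$ on $\{\overline H>3\underline H\}$, and $J_5=0$ on $\{\overline H>5\underline H\}$.*

*Condition (c) may be checked locally in any Cartesian coordinates in which $\mathbf u$ is not vertical.*

*Proof.* Clearly (b) implies (a). If (a) holds, apply Theorem 3.2 on each disc contained in one of the two open sets in (c). By Lemma 2.2, the required identities hold on dense subsets, and so everywhere by continuity.

Assume (c). The harmonizable representation of fractional Brownian motion (see Benassi, Jaffard and Roux, 1997) gives a centred Gaussian field $B(r,h)$ on $\mathbb R\times(0,1)$ with

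$$
\|B(r,h)-B(r',h)\|_{L^2}=|r-r'|^h,\qquad \|B(r,h)-B(r,h')\|_{L^2}\le C|h-h'|,
$$

the second bound holding on compact sets. Take a smooth, locally finite partition of unity $(\chi_i)$ such that a first integral $\phi_i$ exists near the compact support of each $\chi_i$. With independent copies $B^{(i)},B',B''$ of $B$, set

$$
X(\mathbf t)=\sum_i\chi_i(\mathbf t)B^{(i)}\big(\phi_i(\mathbf t),\underline H(\mathbf t)\big)+B'\big(t_1,\overline H(\mathbf t)\big)+B''\big(t_2,\overline H(\mathbf t)\big). \tag{9}
$$

Kolmogorov's criterion provides a continuous version.

Freezing $\chi_i$ and the exponents at $\mathbf t$ changes the increment in (1) by $O(\Delta)$ in $L^2$, which is negligible. After freezing, its variance is

$$
\sum_i\chi_i(\mathbf t)^2\,\big|\phi_i(\mathbf t+\tfrac\Delta2\mathbf v)-\phi_i(\mathbf t-\tfrac\Delta2\mathbf v)\big|^{2\underline H(\mathbf t)}+\big(|v_1|^{2\overline H(\mathbf t)}+|v_2|^{2\overline H(\mathbf t)}\big)\Delta^{2\overline H(\mathbf t)}.
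$$

For $\mathbf v\ne\pm\mathbf u(\mathbf t)$, this gives (1) with exponent $\underline H(\mathbf t)$. For $\mathbf v=\mathbf u(\mathbf t)$, it suffices to show that $\delta_{\phi_i}(\mathbf t,s)/s^{\rho}$ has a finite limit, where $\rho=\overline H(\mathbf t)/\underline H(\mathbf t)$.

If $\rho\le3$, this follows from (5) and (8). If $3<\rho\le5$, it follows in the same way, because $J_3$ vanishes near $\mathbf t$.

If $\rho>5$, both $J_3$ and $J_5$ vanish in a neighbourhood of $\mathbf t$. There the field is conic on $\{k\ne0\}$ and straight on the interior of $\{k=0\}$. At each point of these two sets, $\delta_{\phi_i}$ vanishes for small $s$. Their union is dense in the neighbourhood, and the Taylor coefficients of $\delta_{\phi_i}$ in $s$ depend continuously on the point. They all vanish at $\mathbf t$, so the limit is zero. ∎

## 4. Applications

### 4.1. Specifying models with a varying direction

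A single ridge can restrict the exponents of the whole process.

**Corollary 1.** *Let $X$ have a profile with constant exponents and smooth $\alpha$. If some ridge is not straight but has a point of zero curvature, then $\overline H\le3\underline H$.*

*Proof.* Otherwise $J_3=0$, so $k$ solves the linear equation $Dk=3f_yk$ along the ridge. The zero set of its curvature is then both open and closed, a contradiction. ∎

Smooth wavy patterns are therefore incompatible with a ratio above 3. At the other extreme, under (U$_\rho$) with $\rho>5$, one elliptic or parabolic ridge reduces the unknown function $\alpha$ to four parameters, namely $Q$ up to $Q\mapsto\lambda Q+c$.

### 4.2. Smoothing after a local change-of-basis

The bias of a kernel smoother is usually bounded through the increments between the centre of the window and its other points. These behave differently from the centred increments in (1).

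**Corollary 2.** *Let $X$ have a profile with constant exponents. Suppose that (U$_\rho$) holds with $a=\underline H$ and $\rho=\overline H/\underline H$, and that locally $d(\mathbf p,\mathbf q)\le C|\mathbf p-\mathbf q|^{\underline H}$.*

*(i) Locally, $d(\mathbf p,\mathbf q)\le C|\mathbf p-\mathbf q|^{\overline H}$ for the endpoints of any short arc of a ridge.*

*(ii) If $\rho>2$ and a $C^2$ ridge has nonzero curvature at $\mathbf t$, then $d(\mathbf t,\mathbf t+\Delta\mathbf u(\mathbf t))\asymp\Delta^{2\underline H}$.*

*Proof.* By Lemma S.1 below, a balanced segment starting at $\mathbf p$ ends within $C|\mathbf p-\mathbf q|^\rho$ of $\mathbf q$. This gives (i). For (ii), the point $\mathbf t+\Delta\mathbf u(\mathbf t)$ is joined to a point $\mathbf q$ of the ridge by a segment parallel to $\mathbf v_2$, of length $\asymp\Delta^2$. The increment over this segment has norm $\asymp\Delta^{2\underline H}$, whereas $d(\mathbf t,\mathbf q)=O(\Delta^{\overline H})=o(\Delta^{2\underline H})$. ∎

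In case (ii), even a perfectly rotated rectangle of length $h$ contains increments of order $h^{2\underline H}\gg h^{\overline H}$. By (i), the window of width $h^\rho$ around an arc of ridge of length $h$ has all its increments $O(h^{\overline H})$. Bending the window thus restores the increment bound available for a constant direction.

## 5. Conclusion and discussion

### 5.1. Higher dimensional domains

Let $\mathcal T\subset\mathbb R^n$ with $n\ge3$, let $E(\mathbf t)$ be a smooth field of hyperplanes, and fix constants $0<\underline H<\overline H<1$. Call $E$ *admissible* if some process satisfies (1), with $0<L_{\mathbf v}<\infty$, with exponent $\overline H$ for $\mathbf v\in E(\mathbf t)$ and exponent $\underline H$ otherwise. Recall that $E$ is *integrable* if it is tangent to a foliation by hypersurfaces, called leaves.

**Theorem 5.1.** *(i) If $\overline H\le2\underline H$, every $E$ is admissible.*

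*(ii) If $\overline H>2\underline H$, every admissible $E$ is integrable. If $\overline H\le3\underline H$, every integrable $E$ is admissible.*

*(iii) Let $\overline H>3\underline H$, and let $E$ be integrable, with leaves having nondegenerate second fundamental form. Then $E$ is admissible if and only if, locally, $E\perp\nabla Q\neq0$ for a quadratic polynomial $Q$.*

The proof is given in the Supplementary Material. The threshold 2 reflects the familiar scaling of commutators of vector fields (Nagel, Stein and Wainger, 1985). For nondegenerate leaves, the intermediate regime of affine flows is specific to the plane.

### 5.2. Scope and remaining questions

Since $\overline H<1$, the planar restrictions concern surfaces with $\underline H<1/3$, while Corollary 2(ii) can apply as soon as $\underline H<1/2$. Our characterization is complete for smooth profiles. For nonsmooth profiles we obtain necessary conditions only, and we do not describe the possible exceptional sets in Theorem 3.2. It also remains to determine how much equation (3) helps in estimating $\alpha$ from noisy, discretely observed surfaces.

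## Supplementary Material

### S.1. Proof of Theorem 3.1(i)

Put $\gamma=1-1/\rho$. Let $\mathbf t$ and $\mathbf t'=\mathbf t+w\mathbf v_i$ lie in a small disc with closure in $U$. Suppose that their directions make an angle $\vartheta\in(0,\pi/2]$. The lines through $\mathbf t$ and $\mathbf t'$ with these directions meet at a point $\mathbf p$, which by the law of sines is within $r=|w|/\sin\vartheta$ of both.

Let $\mathbf q=2\mathbf t-\mathbf p$ and $\mathbf q'=2\mathbf t'-\mathbf p$. The segments $[\mathbf p,\mathbf q]$ and $[\mathbf p,\mathbf q']$ are balanced, and $\mathbf q'-\mathbf q=2w\mathbf v_i$. If $r$ is below a fixed small $r_0$, then

$$
C^{-1}|w|^a\le d(\mathbf q,\mathbf q')\le d(\mathbf q,\mathbf p)+d(\mathbf p,\mathbf q')\le Cr^{\rho a},
$$

so $\sin\vartheta\le C|w|^\gamma$. Otherwise $\sin\vartheta\le|w|/r_0$. Any two nearby points are joined by two segments parallel to $\mathbf v_1$ and $\mathbf v_2$, of total length comparable to their distance. This proves (i). ∎

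### S.2. Chords of ridges are almost balanced

Take Cartesian coordinates centred at a given point, with $\mathbf v_2$ vertical. Assumption (U$_\rho$) forces $\mathbf u\ne\pm\mathbf v_2$. Near the origin, the slope $f$ is therefore $\gamma$-Hölder and bounded by some $M$. Moreover,

$$
d(\mathbf p,\mathbf q)\le C|\mathbf p-\mathbf q|^{\rho a}\ \text{ for balanced segments},\qquad d(\mathbf p,\mathbf q)\ge C^{-1}|\mathbf p-\mathbf q|^{a}\ \text{ for vertical ones}. \tag{S1}
$$

By Peano's theorem, ridges pass through all points near the origin, and each short arc extends to a ridge over a fixed interval $I_0=[-\delta_0,\delta_0]$. All constants below are uniform over these ridges.

From each point $(x,y)$ near the origin there starts a balanced segment of any small horizontal width $h$. Indeed, $z=y+hf(x+\frac h2,\frac{y+z}2)$ has a solution in $[y-Mh,y+Mh]$ by the intermediate value theorem.

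**Lemma S.1.** *Let $y$ be a ridge. Every balanced segment from $(x,y(x))$ to $(x+h,z)$ satisfies $|z-y(x+h)|\le Ch^\rho$. Moreover, $|R_y(x,s)|\le Cs^\rho$.*

*Proof.* Let $e(h)$ be the supremum of $|z-y(x+h)|$ over all such segments with $[x,x+h]\subset I_0$. Hölder continuity of $f$ gives the preliminary bound $e(h)\le Ch^{1+\gamma}$.

Consider two balanced segments over the same interval of width $h$, with vertical gaps $w_0$ at the start and $w_1$ at the end. By Young's inequality, for $0<\epsilon<1$,

$$
w_1\le w_0+Ch(w_0+w_1)^\gamma\le w_0+\epsilon(w_0+w_1)+C_\epsilon h^\rho. \tag{S2}
$$

Starting from $(x,y(x))$, let a balanced segment of width $2h$ end at height $z$, and let two consecutive ones of width $h$ end at height $z_2$. By (S1) and the triangle inequality for $d$, we have $|z-z_2|\le Ch^\rho$.

Compare the second short segment with one starting at $(x+h,y(x+h))$. Their initial gap is at most $e(h)$, and the latter ends within $e(h)$ of the ridge. Hence (S2) gives

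$$
e(2h)\le\lambda\,e(h)+C_\epsilon h^\rho,\qquad\lambda=1+\frac{1+\epsilon}{1-\epsilon}=\frac2{1-\epsilon}.
$$

Choose $\epsilon$ so that $\lambda<2^{1+\gamma}$. Since $1+\gamma\le\rho$, we also have $\lambda<2^\rho$. Iterating,

$$
e(h)\le\lambda^\ell e(2^{-\ell}h)+Ch^\rho\sum_{j=1}^\ell(\lambda2^{-\rho})^j.
$$

The first term tends to zero by the preliminary bound, so $e(h)\le Ch^\rho$. Finally, $|R_y(x,s)|\le e(2s)+Cs\,e(2s)^\gamma\le Cs^\rho$, because $1+\rho\gamma=\rho$. ∎

### S.3. Proof of Theorem 3.1(ii)

**Step 1: curvature.** Now $\gamma>2/3$. Since $y'$ is $\gamma$-Hölder, $|m(x,s)-y(x)|\le Cs^{1+\gamma}$. Lemma S.1 gives

$$
|y(x+s)-y(x-s)-2sy'(x)|\le Cs^\rho+Cs^{1+\gamma(1+\gamma)}\le Cs^{2+\eta},\qquad\eta=1/9.
$$

Using this at $s$ and $3s$, we obtain

$$
|y(x+3s)-3y(x+s)+3y(x-s)-y(x-3s)|\le Cs^{2+\eta}.
$$

A continuous function on a fixed compact interval whose third differences of step $s$ are bounded by $Ks^{2+\eta}$, with $0<\eta<1$, has $C^{2,\eta}$ norm at most $C(K+\sup|y|)$ (DeVore and Lorentz, 1993, Chapters 2 and 6). The ridges are thus uniformly bounded in $C^{2,\eta}(I_0)$.

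The gap $w$ between two ridges satisfies $|w'|\le C|w|^\gamma$. If they meet at $x_0$, then $|w(x)|\le C|x-x_0|^\rho$, so their second derivatives agree at $x_0$. Hence $k(x,y(x)):=y''(x)$ is a well-defined function near the origin.

If $\mathbf t_\ell\to\mathbf t$, any sequence of ridges through the points $\mathbf t_\ell$ has a subsequence converging in $C^2$ to a ridge through $\mathbf t$, by the Arzelà–Ascoli theorem. Thus $k$ is continuous, and so is $\kappa=|k|(1+f^2)^{-3/2}$.

**Step 2: the spacing of ridges.** Suppose $k(\mathbf 0)\neq0$. After a reflection, $k(\mathbf 0)>0$. Choose $\delta$ so small that every ridge with $|y(0)|\le\delta$ has $y''\ge k(\mathbf 0)/2$ on $[-2\delta,2\delta]$, and put $I=[-\delta,\delta]$.

For such a ridge, the area between it and its chord over $[x-s,x+s]$ is

$$
A(x,s)=2s\,m(x,s)-\int_{x-s}^{x+s}y(r)\,dr.
$$

For $x\in I$ and $0<s\le\delta$ we have $\partial_sm>0$, and Step 1 gives

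$$
m(x,s)-y(x)=\tfrac12y''(x)s^2\{1+O(s^\eta)\},\qquad A(x,s)=\tfrac23y''(x)s^3\{1+O(s^\eta)\}. \tag{S3}
$$

Let $z$ be another such ridge, with a small gap $z(x_0)-y(x_0)=\epsilon>0$ at some $x_0\in I$. As long as the gap is positive and small, we can write $z(x)=m(x,s(x))$, where $s(x)\asymp(z-y)^{1/2}$ is $C^1$. When $A(x,s(x))$ is differentiated, the terms in $s'$ cancel:

$$
\frac d{dx}A(x,s(x))=2sz'(x)-\{y(x+s)-y(x-s)\}=-R_y(x,s).
$$

By Lemma S.1 and (S3),

$$
\Big|\frac d{dx}\log A(x,s(x))\Big|\le Cs^{\rho-3}.
$$

Since $\rho>3$ and $A\asymp(z-y)^{3/2}$, the gap stays within a fixed factor of $\epsilon$. For small $\epsilon$, the argument therefore continues over all of $I$, and $A$ varies there by a factor $1+O(\epsilon^{(\rho-3)/2})$.

By (S3), the gap is an absolute constant times $(y'')^{1/3}A^{2/3}\{1+O(s^\eta)\}$. Hence, uniformly as $\epsilon\to0$,

$$
\frac{z(x)-y(x)}{z(x_0)-y(x_0)}=\Big(\frac{y''(x)}{y''(x_0)}\Big)^{1/3}+o(1),\qquad x\in I. \tag{S4}
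$$

**Step 3: the equation.** Two ridges that meet over $I$ without coinciding there have an arbitrarily small nonzero gap at some point, which contradicts (S4). So for $|c|<\delta$ there is a unique ridge $y(\cdot,c)$ over $I$ with $y(0,c)=c$.

By (S4) with $x_0=0$, the function $y(x,c)$ is Lipschitz in $c$, with right derivative $\{k(x,y(x,c))/k(0,c)\}^{1/3}$. This derivative is continuous and positive. Thus $y$ is $C^1$ in $c$, and the ridges fill a neighbourhood of the origin. With the parameter

$$
\tau=\int_0^ck(0,r)^{-1/3}\,dr,
$$

we obtain a classical solution of $y_\tau=(y_{xx})^{1/3}$.

**Step 4: smoothness.** The function $y_{xx}$ is uniformly $\eta$-Hölder in $x$. Approximating it by a second difference quotient of step $s$ gives

$$
|y_{xx}(x,\tau)-y_{xx}(x,\tau')|\le C\big(s^\eta+|\tau-\tau'|s^{-2}\big),
$$

so it is also locally Hölder in $\tau$.

The difference quotients of $y$ in $x$ or in $\tau$ are uniformly bounded. They solve linear equations $w_\tau=\beta w_{xx}$, whose coefficients $\beta$ are uniformly Hölder and lie between two positive constants. The interior Schauder estimates (Friedman, 1964, Chapter 3) bound the local Hölder norms of $w,w_x,w_{xx},w_\tau$ for such an equation by $C\sup|w|$. Hence $y_x$ and $y_\tau$ have these derivatives, and they are Hölder continuous. Differentiating the equation and repeating the argument shows that $y$ is smooth.

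Since $y_\tau>0$ and $f(x,y(x,\tau))=y_x(x,\tau)$, the field is smooth and is an affine flow. ∎

### S.4. Proof of Theorem 3.1(iii)

Where $\kappa\ne0$, the field is smooth by (ii). For $\rho>5$, Lemma S.1 and (5) give $J_3=J_5=0$ there, so the field is conic by Lemma 2.2.

An arc of a nondegenerate conic determines that conic, so $Q$ is locally unique up to $Q\mapsto\lambda Q+c$. A single $Q$ therefore serves on each connected component $V$ of $\{\kappa\ne0\}$.

On $V$ we have $|N_Q|=\kappa|\nabla Q|^3\ne0$. By continuity of $\kappa$, it follows that $N_Q=0$ on $\partial V\cap\mathcal T$. By (7), $N_Q$ is constant along ridges in $V$. A ridge that meets $V$ thus never reaches $\partial V$, and is an arc of a conic. Ridges that meet no such component have zero curvature and are straight.

If a ridge in $V$ is parabolic, then $\det\nabla^2Q=0$ and $N_Q$ is a nonzero constant. Then $\partial V\cap\mathcal T$ is empty, so $V=\mathcal T$.

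If it is elliptic, then $N_Q$ vanishes only at the centre $\mathbf o$ of the ellipse. Since $\mathcal T\setminus\{\mathbf o\}$ is connected, it equals $V$. The tangent field of the ellipses has no limit at $\mathbf o$, so (i) gives $\mathbf o\notin\mathcal T$. ∎

### S.5. Proof of Theorem 5.1

**Sufficiency in (ii) and (iii).** Use (9), with one term of index $\overline H$ for each of the $n$ coordinates. For $\mathbf v\in E(\mathbf t)$, the difference $\phi_i(\mathbf t+s\mathbf v)-\phi_i(\mathbf t-s\mathbf v)$ is $cs^3+o(s^3)$, and it vanishes if $\phi_i$ is quadratic. The proof of Theorem 3.3 applies.

**Proof of (i).** We replace each $B^{(i)}(\phi_i,\underline H)$ by an independent superposition of wave packets, in the sense of Córdoba and Fefferman (1978). Let $\boldsymbol\nu$ be a smooth, compactly supported vector field that is a unit normal to $E$ near the support of $\chi_i$. With a nonzero real $\psi\in C_c^\infty(\mathbb R^n)$ and a complex white noise $W$, set

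$$
Z(\mathbf t)=\operatorname{Re}\int_1^\infty\!\!\int_{\mathbb R^n}\lambda^{n/4-\underline H-1/2}\,\psi\big(\sqrt\lambda(\mathbf t-\mathbf z)\big)\,e^{\mathrm i\lambda\boldsymbol\nu(\mathbf z)^\top(\mathbf t-\mathbf z)}\,W(d\mathbf z,d\lambda).
$$

The variance of $Z(\mathbf t+s\mathbf v)-Z(\mathbf t-s\mathbf v)$ is a constant times $\int_1^\infty\lambda^{-2\underline H-1}K\,d\lambda$, where

$$
K=\int\big|\psi(\mathbf w+\sqrt\lambda s\mathbf v)e^{\mathrm i\omega}-\psi(\mathbf w-\sqrt\lambda s\mathbf v)e^{-\mathrm i\omega}\big|^2d\mathbf w,\qquad\omega=\lambda s\,\boldsymbol\nu(\mathbf t-\mathbf w/\sqrt\lambda)^\top\mathbf v.
$$

We always have $K\le C\min\{1,\lambda^2s^2\}$, so $Z$ has a continuous version. For $\lambda=\mu/s$ and $s\to0$, $K$ tends to $4\|\psi\|_2^2\sin^2(\mu\boldsymbol\nu(\mathbf t)^\top\mathbf v)$. On the support of $\chi_i$, dominated convergence gives (1) with exponent $\underline H$ for $\mathbf v\notin E(\mathbf t)$.

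For $\mathbf v\in E(\mathbf t)$, we have $K\le C\min\{1,\lambda s^2\}$, and $K$ converges when $\lambda=\mu/s^2$ and $s\to0$. If $\underline H<1/2$, the variance divided by $s^{4\underline H}$ therefore has a finite limit. Otherwise the variance is $O(s^2|\log s|)$. In both cases its ratio to $s^{2\overline H}$ has a finite limit, as required.

**Necessity in (ii).** In local Cartesian coordinates $(\mathbf x,y)\in\mathbb R^{n-1}\times\mathbb R$, the field $E$ is spanned by $D_i=\partial_{x_i}+f_i\partial_y$. Apply the Baire argument of Theorem 3.2. Every open set contains a ball on which (S1) holds with some $\rho>2$, for vertical segments and for segments parallel to some $D_i$ at their midpoint.

Follow four such segments above a square of side $h$ in the $(x_i,x_j)$-plane. Each agrees with the flow of the corresponding field up to $O(h^3)$. The endpoint thus lies on the vertical through the starting point, at signed distance $h^2(D_if_j-D_jf_i)+O(h^3)$. By (S1), this distance is $O(h^\rho)$. Hence $D_if_j=D_jf_i$ on a dense set, and so everywhere. Frobenius' theorem gives integrability.

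**Necessity in (iii).** Write the leaves as $y(\mathbf x,c)$ with $y_c>0$, and put $\mathbf f=(f_1,\dots,f_{n-1})$. Restrict $X$ to a vertical plane with horizontal direction $\mathbf v$. Theorem 3.3 gives $J_3=0$ in this plane, that is,

$$
\partial_{\mathbf v}^3y=3\,(\mathbf v^\top\partial_y\mathbf f)\,\partial_{\mathbf v}^2y. \tag{S5}
$$

By the Pick–Berwald theorem, a graph over a domain of dimension at least two, with nondegenerate Hessian and with third differential everywhere divisible by its second differential, lies on a quadric (Nomizu and Pinkall, 1988). Each leaf thus lies on a quadric $\{Q^c=0\}$. As the leaf is nowhere flat, $Q^c$ is unique up to a factor, and so can be chosen smooth in $c$.

Along lines of direction $\mathbf v$, the quantity $\partial_{\mathbf v}^2y/y_c^3$ is constant by (S5), and $(\partial_{\mathbf v}^2y)(\partial_yQ^c)^3$ is constant by (7). The directions with $\partial_{\mathbf v}^2y\ne0$ span $\mathbb R^{n-1}$, so $y_c\,\partial_yQ^c$ is constant on each leaf. This constant is nonzero. Otherwise the affine function $\partial_yQ^c$ would vanish identically, and then so would $Q^c$.

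As in Lemma 2.2(b), $\partial_cQ^c$ is constant on the leaf, and every $\nabla Q^c$ is a nonzero multiple of $\nabla Q^0$. Thus $E\perp\nabla Q^0\neq0$. ∎
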